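# TWO COUNTEREXAMPLES AND A MINIMAX THEOREM UNDER FINITE CONDITIONS IN BOTH VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper-lower semicontinuous functions on compact spaces are considered, with the downward and the upward condition both imposed only on finite sets. Two examples show that the minimax equality can fail for a finitely weakly downward function. In the first, the finite intersections of level sets in the other variable form a pseudoconnected family. In the second, the function is finitely weakly upward, except that strictness is waived for differences not exceeding a prescribed $\varepsilon>0$. The equality is proved when both finite conditions hold with full strictness and with arbitrarily small steps.

## 1. Introduction

Given a real function $f$ on the product of two nonempty sets $X$ and $Y$, we ask when

$$(*)\qquad \inf_Y\sup_X f(x,y)=\sup_X\inf_Y f(x,y).$$

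Write $U^r(y)=\{x:f(x,y)\ge r\}$ and $L^r(x)=\{y:f(x,y)\le r\}$. A *cell* in $X$ is a finite intersection of sets $U^r(y)$, and a cell in $Y$ is a finite intersection of sets $L^r(x)$. The levels $r$ may differ, and the whole space counts as a cell. If $X$ and $Y$ are topological spaces and all cells are closed, $f$ is called *usc-lsc*. No separation axiom is assumed unless it is stated.

Each of the following conditions tests $f$ at only finitely many points at a time.

(I) Conditions on $X$:

(FD$_*$) $f$ is *finitely weakly downward* [8, 10]: given $x_1,x_2\in X$ and a finite $A\subset Y$, some $x_0\in X$ satisfies, for all $y\in A$,

$$f(x_0,y)\ge\min\{f(x_1,y),f(x_2,y)\},\ \text{ strictly if } f(x_1,y)\ne f(x_2,y).\tag{1}$$

(GD) $f$ is *gradually downward*: given $x_1,x_2\in X$, a finite $A\subset Y$ and $\varepsilon>0$, some $x_0\in X$ satisfies, for all $y\in A$, both (1) and

$$f(x_0,y)>f(x_1,y)-\varepsilon.\tag{2}$$

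Thus (GD) adds that the step from $x_1$ towards $x_2$ can be made at arbitrarily small loss. It is a one-sided, finite relative of the weak betweenness property of approximation theory [1].

(II) Conditions on $Y$:

(FU$^*$), (GU) The function $(y,x)\mapsto-f(x,y)$ satisfies (FD$_*$), respectively (GD).

(FU$^*_\varepsilon$) The same as (FU$^*$), except that strict inequality is required only where $|f(x,y_1)-f(x,y_2)|>\varepsilon$.

(P$^*$) The cells in $Y$ form a *pseudoconnected* family [14]: if a cell is covered by two cells and meets both, then these two intersect.

(C$^*$) Every cell in $Y$ is connected or empty.

Minimax theorems for upward-downward functions are due to Simons [13], and those for weakly upward-downward functions to Domokos [3], Cheng-Lin-Yu [2] and Kindler [8]. (We know [8] only through the account in [10].) Theorems based on connectedness are due, among others, to König [9] and Ricceri [12]; for unified and later forms, see [6, 14, 15].

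Lin and Cheng [10, Theorems 1 and 2] assume (FD$_*$) and compact level sets on $X$. On $Y$ they assume that $f$ is compactly locally upward, or quasiconvex and lower semicontinuous on intervals. Both of these conditions are global, since they provide points $y_0$ with $f(x,y_0)\le\max\{f(x,y_1),f(x,y_2)\}$ for *all* $x\in X$. Their proofs use (FD$_*$) only through the pseudoconnectedness that it implies [10, Lemma 2].

This raises the question whether, for compact $Y$, the condition on $Y$ can be made finite too. Some finite conditions become global by compactness. This happens for a mean inequality with a fixed constant, and for (C$^*$) on a compact Hausdorff space. It does not happen for (FU$^*$), (GU) or (P$^*$).

Section 3 contains three results for usc-lsc functions on compact spaces.

(i) The pair (GD)–(P$^*$) does not imply $(*)$, even for Hausdorff spaces. Nor does (GD)–(C$^*$) when $Y$ need not be Hausdorff (Theorem 1). So the pseudoconnectedness method of [10] cannot be applied in both variables at once.

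(ii) For no $\varepsilon>0$ does (FD$_*$)–(FU$^*_\varepsilon$) imply $(*)$, even for metric spaces. The gap need not tend to zero with $\varepsilon$ (Theorem 2).

(iii) Nevertheless, (GD)–(GU) implies $(*)$. Here it is enough that the level sets are closed and compact (Theorem 3).

We do not decide the remaining pair (FD$_*$)–(FU$^*$), which lies between (ii) and (iii).

## 2. Preliminaries

The lemmas of this section are needed only for Theorem 3.

DEFINITION. The triple $(X,Y,f)$ is *admissible* if $X$ and $Y$ are nonempty compact spaces and $f$ is bounded, usc-lsc, and satisfies (GD) and (GU).

Throughout this section $(X,Y,f)$ is admissible. Its *dual* is obtained by exchanging $X$ and $Y$ and changing the sign of $f$. The dual is admissible, so every lemma has a dual form.

If $x_1,x_2$ lie in a cell $P$, then $x_0$ in (GD) can be taken in $P$: add to $A$ the points that define $P$. Hence $(P,Q,f)$ is admissible for all nonempty cells $P\subset X$ and $Q\subset Y$.

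For nonempty finite sets or tuples $S$ in $X$ and $T$ in $Y$, put

$$[S]=\Big\{x:f(x,y)\ge\min_{s\in S}f(s,y)\ \ \forall y\in Y\Big\},\qquad [T]=\Big\{y:f(x,y)\le\max_{p\in T}f(x,p)\ \ \forall x\in X\Big\}.$$

The set $[S]$ is the intersection of all cells containing $S$. By compactness,

$$\text{a closed set that misses }[S]\text{ misses some cell containing }S.\tag{3}$$

The same holds for $[T]$.

The first lemma is a form of Kolmogorov's criterion.

LEMMA 1. *Let $P$ be a cell in $X$, let $y_1,\dots,y_n\in Y$ and $c_1,\dots,c_n\in\mathbf R$. Suppose that $x^*$ maximizes $\min_j\{f(\cdot,y_j)-c_j\}$ on $P$, with value $\mu$. Then for every $x\in P$ there is a $j$ such that*

$$f(x,y_j)-c_j\le\mu=f(x^*,y_j)-c_j.$$

PROOF. Otherwise $f(x,y_j)>f(x^*,y_j)$ whenever $f(x^*,y_j)-c_j=\mu$. Apply (GD) with $x_1=x^*$, $x_2=x$, and $\varepsilon$ smaller than all the positive numbers among $f(x^*,y_j)-c_j-\mu$. We obtain $x_0\in P$ with $f(x_0,y_j)-c_j>\mu$ for all $j$, which is impossible. $\square$

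When the indices $i,j,l$ occur together below, $\{i,j,l\}=\{1,2,3\}$.

LEMMA 2. *Let $P$ be a cell in $X$. If any two of the sets $P\cap U^r(y_i)$, $i=1,2,3$, meet, but the three have no common point, then they do not cover $P$.*

PROOF. Let $x^*$ maximize $\min_i f(\cdot,y_i)$ on $P$. The maximum $\mu$ is less than $r$. If $f(x^*,y_l)>\mu$ for some $l$, then a point of $P\cap U^r(y_i)\cap U^r(y_j)$ contradicts Lemma 1. Hence $f(x^*,y_l)=\mu<r$ for all $l$. $\square$

The next proof is a variant of the maximality argument in [10, Lemma 2].

LEMMA 3. *Let $P$ be a cell in $X$, and let $V,V'$ be finite unions of sets $U^r(y)$. If $P\cap V$ and $P\cap V'$ are nonempty and disjoint, then $P\not\subset V\cup V'$.*

PROOF. Let $A$ consist of the points $y$ occurring in $V$ and $V'$. Choose $x_1\in P\cap V$ and $x_2\in P\cap V'$ maximizing $\sum_{y\in A}\min\{f(x_1,y),f(x_2,y)\}$. Since $x_1\notin V'$ and $x_2\notin V$, the difference $f(x_1,\cdot)-f(x_2,\cdot)$ takes both signs on $A$. Take $x_0\in P$ satisfying (1). Both pairs $(x_0,x_2)$ and $(x_1,x_0)$ give a larger sum, so $x_0\notin V\cup V'$. $\square$

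For $t=(t_1,t_2,t_3)\in X^3$, let $w_t=\min_i f(t_i,\cdot)$. Let $\mathcal T\subset X^3$ be nonempty and closed. The sets $\{t'\in\mathcal T:w_{t'}\ge w_t\}$ are closed. So compactness and Zorn's lemma give a *maximal* triple $t\in\mathcal T$, that is, one for which $w_t$ is maximal in the pointwise order.

For such a triple, let $E_l$ be the set of $x\in[t]$ for which replacing $t_l$ by $x$ gives a triple in $\mathcal T$. The replacement does not decrease $w_t$, and therefore leaves it unchanged. Consequently

$$f(t_l,y)<\min\{f(t_i,y),f(t_j,y)\}\ \Longrightarrow\ f(x,y)=f(t_l,y)\ \text{ for all }x\in E_l.\tag{4}$$

DEFINITION. Let $\alpha<\beta$, $t\in X^3$ and $b\in Y^3$. The pair $(t;b)$ is an *$(\alpha,\beta)$-triangle* if the sets

$$C_l=\{x\in[t]:f(x,b_l)\ge\beta,\ f(x,b_i)\le\alpha,\ f(x,b_j)\le\alpha\}$$

cover $[t]$, each $C_l$ contains $t_l$, and for every $y\in[b]$ there is an $l$ with $f(\cdot,y)\ge\beta$ on $C_l$.

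Dually, $(t;b)$ is an *$(\alpha,\beta)$-cotriangle* if the sets

$$D_l=\{y\in[b]:f(t_l,y)\le\alpha,\ f(t_i,y)\ge\beta,\ f(t_j,y)\ge\beta\}$$

cover $[b]$, each $D_l$ contains $b_l$, and for every $x\in[t]$ there is an $l$ with $f(x,\cdot)\le\alpha$ on $D_l$.

We shall show that triangles and cotriangles generate each other indefinitely, and that compactness forbids this. The construction is modelled on Whitman's infinite chains in the free lattice on three generators [16].

LEMMA 4. *Let $t$ be maximal in a closed set $\mathcal T\subset X^3$, and suppose that $[t]=E_1\cup E_2\cup E_3$. Let $Q$ be a cell in $Y$ such that any two of the sets $Q\cap L^\alpha(t_i)$ meet, but the three have no common point. Put*

$$\beta_i=\min\{f(t_i,y):y\in Q\cap L^\alpha(t_j)\cap L^\alpha(t_l)\}>\alpha.$$

*If the numbers $u_i\in(\alpha,\beta_i)$ are sufficiently close to $\beta_i$, then the cells*

$$R_l=Q\cap L^\alpha(t_l)\cap L^{u_i}(t_i)\cap L^{u_j}(t_j)$$

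*are nonempty and have the following properties.*

(a) *There is a $\kappa>0$ such that $f(t_i,\cdot)\ge\alpha+2\kappa$ on $R_l$ whenever $i\ne l$.*

(b) *$f\le\alpha$ on $E_l\times R_l$.*

(c) *Let $p\in R_1\times R_2\times R_3$ and $\beta'>\alpha$. If $f(t_i,\cdot)\ge\beta'$ on $[p]\cap R_l$ whenever $i\ne l$, then $(t;p)$ is an $(\alpha,\beta')$-cotriangle.*

PROOF. Apply (FU$^*$) to points at which $\beta_i$ and $\beta_j$ are attained. This gives $y\in Q$ with $f(t_l,y)\le\alpha$, $f(t_i,y)<\beta_i$ and $f(t_j,y)<\beta_j$. Thus all $R_l$ are nonempty when the $u_i$ are close to the $\beta_i$.

If $y\in R_l$ and $f(t_i,y)\le\alpha$, then $f(t_j,y)\ge\beta_j>u_j$, which is false. So $f(t_i,\cdot)>\alpha$ on $R_l$. Now (a) follows by compactness and lower semicontinuity, and (b) follows from (4).

For (c), let $y\in[p]$. Then $y\in Q$ and $f(t_i,y)\le u_i$ for all $i$. Suppose that $y$ lies in no $R_l$. Then there is an $r\in(\alpha,\alpha+2\kappa]$ with $f(t_i,y)\ge r$ for all $i$. By (b), the set $\bigcap_l U^r(p_l)$ misses $[t]$. By (3) it misses a cell $P$ containing $t_1,t_2,t_3$, and we may take $P\subset U^r(y)$.

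By (a), $t_l\in U^r(p_i)\cap U^r(p_j)$. Lemma 2 therefore gives $x\in P$ with

$$\max_l f(x,p_l)<r\le f(x,y).$$

This contradicts $y\in[p]$. Hence the sets $[p]\cap R_l$ cover $[p]$. They are the sets $D_l$ of the definition, and (b) supplies the last requirement. $\square$

By (a), Lemma 4(c) always applies with $\beta'=\alpha+2\kappa$, but $\kappa$ may be very small. The next lemma shows that, starting from a triangle, almost nothing need be lost.

LEMMA 5. *Let $(t^0;b)$ be an $(\alpha,\beta)$-triangle, let $\alpha<\beta'<\beta$, and let $Q_0$ be a cell containing $b_1,b_2,b_3$. Then there is an $(\alpha,\beta')$-cotriangle $(t;p)$ with all $t_l\in[t^0]$ and all $p_l\in Q_0$.*

PROOF. The sets $C_l=[t^0]\cap U^\beta(b_l)$ are closed. Let $t$ be maximal in $C_1\times C_2\times C_3$. Then $[t]\subset[t^0]$, and the sets $E_l=C_l\cap[t]$ cover $[t]$.

We have $\max_i f(t_i,\cdot)\ge\beta$ on $[b]$. By (3) there is a cell $Q\subset Q_0$ containing $b_1,b_2,b_3$ on which $\max_i f(t_i,\cdot)>\beta'$. Since $b_i\in L^\alpha(t_j)\cap L^\alpha(t_l)$, Lemma 4 applies, and $\beta_i>\beta'$. Fix $u_i>\beta'$, $R_l$ and $\kappa$ as in that lemma.

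We make the following claim. Let $Q'\subset Q$ be a cell that contains $b_1,b_2,b_3$ and meets $R_1,R_2,R_3$, and fix $l$. Then there is a cell $Q''\subset Q'$ with the same two properties such that

$$f(t_i,y)=u_i,\quad f(t_j,y)=u_j\qquad\text{for all }y\in Q''\cap R_l.\tag{5}$$

To prove this, choose $p_k\in Q'\cap R_k$ for $k=1,2,3$. Put $r=\alpha+\kappa$ and

$$V=U^r(p_j)\cup U^r(b_i)\cup U^r(b_l),\qquad V'=U^r(p_i)\cup U^r(b_j).$$

By Lemma 4(a), (b) and the definition of a triangle, $V$ contains $t_i$ and misses $E_j$, while $V'$ contains $t_j$ and misses $E_i$. Every $x\in[t_i,t_j]$ has $f(x,p_l)>\alpha$, so $[t_i,t_j]\subset E_i\cup E_j$. Thus $V\cap V'$ misses $[t_i,t_j]$, and by (3) it misses a cell $P$ containing $t_i$ and $t_j$.

For each $y\in R_l$, the cell $P\cap U^{\alpha+2\kappa}(y)$ contains $t_i$ and $t_j$. By Lemma 3 it contains a point $z\notin V\cup V'$. The open sets $\{f(z,\cdot)>r\}$ obtained in this way cover $R_l$. Hence there is a finite $S\subset X$ such that $h=\max_{z\in S}f(z,\cdot)$ satisfies

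$$h>r\ \text{ on }R_l,\qquad h<r\ \text{ at }b_1,b_2,b_3,p_i,p_j.$$

Let $\lambda>r$ be the minimum of $h$ on $Q'\cap R_l$, and put $Q''=Q'\cap\{h\le\lambda\}$. This cell contains $b_1,b_2,b_3,p_i,p_j$ and meets $R_l$.

Suppose that $y\in Q''\cap R_l$ and $f(t_i,y)<u_i$. Apply (GU) in $Q'$ with

$$y_1=y,\qquad y_2=b_i,\qquad A=S\cup\{t_1,t_2,t_3\},\qquad\varepsilon=u_i-f(t_i,y).$$

The resulting $y_0\in Q'$ satisfies $f(t_i,y_0)<u_i$, $f(t_j,y_0)\le u_j$ and $f(t_l,y_0)\le\alpha$. Thus $y_0\in R_l$. For $z\in S$ we have $f(z,y)\le\lambda$ and $f(z,b_i)<\lambda$, so $f(z,y_0)<\lambda$. This contradicts the choice of $\lambda$. The same argument with $b_j$ completes the proof of (5).

Apply the claim successively for $l=1,2,3$, starting from $Q$. Choose $p_l\in R_l$ in the final cell. Then $[p]$ lies in that cell, and Lemma 4(c) applies by (5). $\square$

LEMMA 6. *For every admissible triple,*

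$$\min_Y\max_X f=\sup_{x,x'\in X}\ \min_{y\in Y}\max\{f(x,y),f(x',y)\}.$$

PROOF. We first show that no admissible triple has a triangle. Suppose that an $(\alpha,\beta)$-triangle exists. Fix $\alpha<\alpha^*<\beta^*<\beta$, and put $P_0=X$, $Q_0=Y$.

Assume that we have cells $P_k,Q_k$ containing the points of an $(\alpha_k,\beta_k)$-triangle, with $\alpha_k<\alpha^*$ and $\beta_k>\beta^*$. Lemma 5 gives an $(\alpha_k,\beta_{k+1})$-cotriangle $(t^k;p)$ in these cells, with $\beta_{k+1}>\beta^*$. By (3) there is a cell $Q_{k+1}\subset Q_k$ containing $p_1,p_2,p_3$ such that

$$y\in Q_{k+1}\ \Longrightarrow\ f(t^k_i,y)>\beta^*\text{ for at least two }i.\tag{6}$$

The dual of Lemma 5 now gives an $(\alpha_{k+1},\beta_{k+1})$-triangle $(z;b^k)$ with $\alpha_{k+1}<\alpha^*$, all $z_l\in P_k$, and all $b^k_l\in[p]\subset Q_{k+1}$. By (3) there is a cell $P_{k+1}\subset P_k$ containing $z_1,z_2,z_3$ such that

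$$x\in P_{k+1}\ \Longrightarrow\ f(x,b^k_j)<\alpha^*\text{ for at least two }j.\tag{7}$$

The construction therefore continues for all $k$.

Let $(t^*,b^*)$ be a cluster point of $(t^k,b^k)$ in $X^3\times Y^3$. Then $t^*_i\in\bigcap_kP_k$ and $b^*_j\in\bigcap_kQ_k$. Consider the $3\times3$ matrix $(f(t^*_i,b^*_j))$. By (6) and upper semicontinuity, each column has at least two entries $\ge\beta^*$. By (7) and lower semicontinuity, each row has at least two entries $\le\alpha^*$. This requires twelve distinct entries, a contradiction. By duality, there are no cotriangles either.

Now put

$$v_n=\sup_{x_1,\dots,x_n}\ \min_{y}\ \max_k f(x_k,y).$$

By compactness, $v_n$ increases to $\min_Y\max_Xf$. If the lemma fails, then $v_n<\alpha<\beta<v_{n+1}$ for some $n\ge2$ and some $\alpha,\beta$. Choose $x_1,\dots,x_{n+1}$ with $\max_kf(x_k,\cdot)\ge\beta$, and replace $Y$ by the nonempty cell $\bigcap_{k\ge4}L^\alpha(x_k)$. In the new admissible triple, any two sets $L^\alpha(x)$, $L^\alpha(x')$ meet, and the closed set

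$$\mathcal T=\Big\{t\in X^3:\max_if(t_i,y)\ge\beta\ \ \forall y\in Y\Big\}$$

is nonempty. Let $t$ be maximal in $\mathcal T$.

Suppose that some $x\in[t]$ lies in no $E_l$. Then for some $r<\beta$, any two of the sets $L^r(x)\cap L^r(t_i)$ meet, while the three have no common point. The dual of Lemma 2 gives $y$ with $f(x,y)\le r<\min_if(t_i,y)$, contrary to $x\in[t]$.

Hence Lemma 4 applies with $Q=Y$. It produces an $(\alpha,\alpha+2\kappa)$-cotriangle, which is impossible. $\square$

For a cell $R$ in $Y$, put $m_R(x)=\min_{y\in R}f(x,y)$, with $m_\emptyset=+\infty$. This function is upper semicontinuous.

LEMMA 7. *Let $R_0,\dots,R_k$ be nonempty cells in $Y$ and $c_0,\dots,c_k\in\mathbf R$. There are points $y_j,y_j'\in R_j$ such that*

$$\max_x\min_j\big\{\min\{f(x,y_j),f(x,y_j')\}-c_j\big\}=\max_x\min_j\{m_{R_j}(x)-c_j\}.$$

PROOF. Denote the right side by $\varphi$. The left side is always at least $\varphi$, and it is lower semicontinuous on the compact space $\prod_jR_j^2$. So it suffices to make it smaller than a given $r>\varphi$.

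By compactness there are nonempty finite sets $B_j\subset R_j$ such that the cells $\bigcap_{y\in B_j}U^{r+c_j}(y)$, $0\le j\le k$, have no common point. Fix $j$, and let $P$ be the intersection of the other $k$ cells. If $P\ne\emptyset$, then $\max_Pm_{R_j}<r+c_j$. The dual of Lemma 6, applied to $(P,R_j,f)$, gives $y_j,y_j'\in R_j$ with

$$P\cap U^{r+c_j}(y_j)\cap U^{r+c_j}(y_j')=\emptyset.$$

If $P=\emptyset$, any pair will do. Replace $B_j$ by $\{y_j,y_j'\}$, and do this for each $j$ in turn. $\square$

## 3. Main results

In both examples, $S$ is the compact metric space of nonincreasing sequences $s=(s_1,s_2,\dots)$ in $[0,1]$, with the product topology. Put

$$s_\infty=\lim_ns_n,\qquad c(s)=\frac12\sum_{n\ge1}2^{-n}s_n.$$

Both functions are affine, $c$ is continuous, and $s_\infty$ is upper semicontinuous. Since $c(s)\ge s_\infty/2$,

$$s_\infty-c(s)\le\tfrac12,\quad\text{with equality only for }s=\mathbf 1=(1,1,\dots).\tag{8}$$

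THEOREM 1. *There are compact Hausdorff spaces $X,Y$ and a bounded usc-lsc function $f$ satisfying* (GD) *and* (P$^*$) *such that*

$$\sup_X\inf_Yf=0,\qquad\inf_Y\sup_Xf=\tfrac12.\tag{9}$$

*Moreover, $Y$ has a compact non-Hausdorff topology for which $f$ is usc-lsc and* (C$^*$) *holds.*

PROOF. Let $\Gamma$ be an uncountable set and $Y=\Gamma\cup\{b_1,b_2\}$, with two new points $b_1,b_2$. Let $X$ consist of the triples $x=(i,s,g)\in\{1,2\}\times S\times[0,1]^\Gamma$ such that

$$\operatorname{card}\{\gamma:g_\gamma>s_n\}<n\qquad(n\ge1).\tag{10}$$

This is a closed subset of the product. Define

$$f(x,b_i)=s_\infty-c(s),\qquad f(x,b_{3-i})=-c(s),\qquad f(x,\gamma)=\max\{g_\gamma,s_\infty\}-c(s).$$

These functions of $x$ are upper semicontinuous. We have $\inf_Yf(x,\cdot)=-c(s)$, and the point $t_i=(i,\mathbf1,0)$ gives the value $\frac12$ on $\Gamma\cup\{b_i\}$. Together with (8), this proves (9).

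We next determine the cells in $Y$. For every $x$ and $\gamma$,

$$f(x,\gamma)\ge\max\{f(x,b_1),f(x,b_2)\}.$$

By (10), for fixed $x$ equality holds for all but countably many $\gamma$. Hence a nonempty cell is $\{b_1\}$, or $\{b_2\}$, or contains $b_1,b_2$ and all but countably many points of $\Gamma$. The only two disjoint nonempty cells are therefore $\{b_1\}$ and $\{b_2\}$, and their union is not a cell. This proves (P$^*$).

Make $\Gamma\cup\{b_1\}$ the one-point compactification of the discrete space $\Gamma$, and let $b_2$ be isolated. Then $Y$ is compact Hausdorff and all cells are closed.

For the second topology, take as closed sets $\emptyset$, $\{b_1\}$, $\{b_2\}$ and all supersets of $\{b_1,b_2\}$. It is compact, since an open set containing $b_1$ omits at most one point. All cells are closed, and the only disconnected closed set is $\{b_1,b_2\}$. Thus (C$^*$) holds.

It remains to prove (GD). We may assume that $A$ consists of $b_1,b_2$ and $k$ points of $\Gamma$. Let $W$ be the set of $w\in\mathbf R^A$ such that

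$$\max w-\min w\le1,\qquad w(\gamma)\ge\max\{w(b_1),w(b_2)\}\quad(\gamma\in A\cap\Gamma).$$

This set is closed under pointwise minima and addition of constants. Write the values of $w$ in order as $w^1\ge\dots\ge w^{k+2}$, and put

$$\Theta(w)=\frac12\Big(\sum_{n=1}^k2^{-n}w^n+2^{-k}w^{k+1}+w^{k+2}\Big).$$

The weights are positive and add up to $1$. So $\Theta(w+a)=\Theta(w)+a$ for constants $a$, and $\Theta(w)<\Theta(v)$ if $w\le v$ and $w\ne v$.

For $x=(i,s,g)\in X$, the restriction $v=f(x,\cdot)|_A$ lies in $W$. By (10), $v^n\le s_n-c(s)$ for $n\le k$. Also $v^{k+1}=s_\infty-c(s)$ and $v^{k+2}=-c(s)$. It follows that $\Theta(v)\le0$.

Conversely, every $w\in W$ with $\Theta(w)=0$ is such a restriction. Indeed, let $a=w^{k+2}$, choose $i$ with $w(b_i)\ge w(b_{3-i})$, and put

$$s_n=w^{\min\{n,k+1\}}-a,\qquad g_\gamma=w(\gamma)-a\ \ (\gamma\in A),\qquad g_\gamma=0\ \ (\gamma\notin A).$$

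Then (10) holds and $c(s)=\Theta(w)-a=-a$. Hence $f((i,s,g),\cdot)=w$ on $A$.

Now let $x_1,x_2\in X$ have restrictions $v_1,v_2$, and let $\varepsilon>0$. If $v_1\le v_2$, take $x_0=x_2$. Otherwise $d=\max(v_1-v_2)>0$. Choose $0<\eta<\min\{\varepsilon,d\}$ and put

$$w=\min\{v_1,\ v_2+d-\eta\}\in W.$$

Then $w\ge\min\{v_1,v_2\}$, $v_1-\eta\le w\le v_1$ and $w\ne v_1$. Thus $\Theta(w)<0$. The function $w-\Theta(w)$ exceeds $w$ everywhere on $A$, and it equals $f(x_0,\cdot)|_A$ for some $x_0\in X$. This point satisfies (1) and (2). $\square$

THEOREM 2. *There are compact metric spaces $X,Y$, with $Y$ countable, having the following property. For every $\varepsilon>0$, some usc-lsc function $f:X\times Y\to[-3,3]$ satisfies* (FD$_*$), (FU$^*_\varepsilon$) *and* (9).

PROOF. We may assume $\varepsilon\le\frac12$. Let $X=S\cup\{t\}$, with $t$ isolated. Let $Y=\{1,2,\dots\}\cup\{b_1,b_2\}$, where $n\to b_1$ and all points except $b_1$ are isolated. Define $f$ by the following table.

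| | $b_1$ | $b_2$ | $n$ |
|---|---|---|---|
| $t$ | $2$ | $0$ | $2-\varepsilon/n$ |
| $s\in S$ | $-2-c(s)$ | $s_\infty-c(s)$ | $s_n-c(s)-\varepsilon$ |

Upper semicontinuity on $X$ is clear. Lower semicontinuity at $b_1$ follows from $f(t,n)\to2$ and $f(s,n)\ge f(s,b_1)$. The values in (9) are read off from the table and (8).

We verify (FD$_*$). For two points of $S$, take their midpoint. For the pair $s,t$, note that $f(t,y)>f(s,y)$ whenever $y\ne b_2$. If $f(s,b_2)\le0$, take $x_0=t$.

If $f(s,b_2)>0$, then $s_\infty>0$. Choose $N$ exceeding all integers in $A$, and obtain $s'$ from $s$ by multiplying the terms with $n>N$ by $1-\eta$, where $0<\eta<1$. Then $s'\in S$ and $c(s')<c(s)$. So $f(s',y)>f(s,y)$ for $y\in A\setminus\{b_2\}$. For small $\eta$ we also have $f(s',b_2)>0=f(t,b_2)$. Take $x_0=s'$.

Finally we verify (FU$^*_\varepsilon$). If $f(\cdot,y_1)\le f(\cdot,y_2)+\varepsilon$ on $X$, then $y_0=y_1$ serves for the pair $y_1,y_2$. This covers the pairs $(b_1,n)$, $(b_2,n)$, and $(n',n)$ with $n'>n$. For the pair $b_1,b_2$, take $y_0=n$ so large that $s_n-s_\infty<\varepsilon$ for all $s\in A\cap S$. Then $f(s,n)<f(s,b_2)$ for these $s$, and $f(t,n)<f(t,b_1)$. $\square$

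By Theorem 1, the next result cannot follow from pseudoconnectedness alone. Its proof combines Lemma 6 with a sequence of ever smaller perturbations, a device familiar from the theorems of James [7] and Ekeland [4].

THEOREM 3. *Let $X$ and $Y$ be nonempty topological spaces, and let $f:X\times Y\to\mathbf R$ be such that all sets $U^r(y)$ and $L^r(x)$ are closed and compact. If* (GD) *and* (GU) *hold, then $(*)$ holds.*

PROOF. Suppose that $\sup\inf f<a<b<\inf\sup f$. There are finite sets $A\subset X$ and $B\subset Y$ with

$$\bigcap_{y\in B}U^a(y)=\emptyset,\qquad\bigcap_{x\in A}L^b(x)=\emptyset.$$

Restrict $f$ to the product of a level set containing $A$ and a level set containing $B$, and replace $f$ by $\arctan f$. The new triple is admissible, and $(*)$ still fails. We work with this triple.

Let $\alpha=\max_X\min_Yf$. By Lemma 6, there are $r>\alpha$ and $t_1,t_2\in X$ such that the cells $F_i=L^r(t_i)$ are disjoint. They are nonempty because $r>\alpha$.

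Let $G_1,G_2,\dots$ list, with repetitions allowed, all nonempty cells $F_1\cap L^q(t_2)$ and $F_2\cap L^q(t_1)$ with $q$ rational. The list includes $F_1$ and $F_2$. The function

$$\sigma=\sum_n2^{-n}m_{G_n}$$

is upper semicontinuous, since the series converges uniformly.

We construct points $x_0,x_1,\dots$, cells $R_1,R_2,\dots$ disjoint from $F_1\cup F_2$, and numbers $r-\alpha=\delta_0\ge\delta_1\ge\dots>0$. Given $R_j$ and $\delta_j$ for $1\le j\le k$, put

$$\Phi_k=\min\{m_Y,\ m_{R_1}-\delta_1,\dots,m_{R_k}-\delta_k\},\qquad\varphi_k=\max_X\Phi_k\le\alpha.$$

Among the maximizers of $\Phi_k$, choose $x_k$ with the largest value of $\sigma$. The closed set $\{\sigma\ge\sigma(x_k)+2^{-k}\}$ contains no maximizer of $\Phi_k$. So we can choose $\delta_{k+1}\in(0,\delta_k]$ such that

$$\Phi_k(x)\ge\varphi_k-\delta_{k+1}\ \Longrightarrow\ \sigma(x)<\sigma(x_k)+2^{-k}.\tag{11}$$

Let $\mathcal R_k$ be the countable family of those cells

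$$L^{q_1}(t_1)\cap L^{q_2}(t_2)\cap L^q(x_k)\qquad(q_1,q_2,q\text{ rational})$$

that miss $F_1\cup F_2$. It contains the empty cell. Choose $R_{k+1}$ from $\mathcal R_0\cup\dots\cup\mathcal R_k$, following a diagonal enumeration, so that every member of every $\mathcal R_k$ is eventually chosen.

We claim that

$$m_{F_1}(x_k)=m_{F_2}(x_k)=\varphi_k\qquad\text{for all }k.\tag{12}$$

Apply Lemma 7 to $Y$, with constant $0$, and to the nonempty cells among $R_1,\dots,R_k$, with constants $\delta_j$. We obtain finitely many pairs $(y,c)$ for which $\min\{f(\cdot,y)-c\}$ has maximum $\varphi_k$. This function is at least $\Phi_k$, so $x_k$ maximizes it. By Lemma 1, for each $i=1,2$ one of the pairs satisfies

$$f(t_i,y)-c\le\varphi_k=f(x_k,y)-c.$$

Then $f(t_i,y)\le\alpha+\delta_0=r$, so $y\in F_i$. Thus $y$ lies in no $R_j$, and $c=0$. This gives $m_{F_i}(x_k)\le\varphi_k$. The reverse inequality follows from $m_{F_i}\ge m_Y\ge\Phi_k$, and (12) is proved.

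Since $m_R\ge m_Y\ge\Phi_k$ for every cell $R$, we have

$$\Phi_k-\delta_{k+1}\le\Phi_j\le\Phi_k\qquad(j\ge k).$$

Hence $\varphi_k$ decreases to a limit $\varphi$, with $\varphi\ge\varphi_k-\delta_{k+1}$ for all $k$. Also $\Phi_k(x_j)\ge\varphi$ for $j\ge k$. Let $x^*$ be a limit of $(x_k)$ along a free ultrafilter $\mathcal U$. By upper semicontinuity, $\Phi_k(x^*)\ge\varphi$ for every $k$. In particular,

$$Z=L^\varphi(x^*)\ \text{ misses every }R_j.\tag{13}$$

By (11), $\sigma(x^*)\le\lim_{\mathcal U}\sigma(x_k)$. On the other hand, upper semicontinuity gives $m_{G_n}(x^*)\ge\lim_{\mathcal U}m_{G_n}(x_k)$ for each $n$. As the series for $\sigma$ converges uniformly, none of the latter inequalities can be strict:

$$m_{G_n}(x^*)=\lim_{\mathcal U}m_{G_n}(x_k)\qquad\text{for all }n.\tag{14}$$

By (12) and (14), the cell $Z$ meets both $F_1$ and $F_2$. Put

$$u_1=\min_{Z\cap F_2}f(t_1,\cdot)>r,\qquad u_2=\min_{Z\cap F_1}f(t_2,\cdot)>r.$$

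Apply (FU$^*$) to two points attaining these minima. We obtain $y_0\in Z$ and rational numbers $q_1,q_2$ with $f(t_i,y_0)<q_i<u_i$.

The cells $G=F_2\cap L^{q_1}(t_1)$ and $G'=F_1\cap L^{q_2}(t_2)$ miss $Z$. So there is a rational $q$ with

$$\varphi<q<\min\{m_G(x^*),m_{G'}(x^*)\}.$$

By (14), for $\mathcal U$-almost all $k$ both $m_G(x_k)$ and $m_{G'}(x_k)$ exceed $q$; for an empty cell this is trivial. Since $f(x^*,y_0)\le\varphi<q$, we also have $f(x_k,y_0)<q$ for $\mathcal U$-almost all $k$.

For a $k$ with these three properties, the cell

$$L^{q_1}(t_1)\cap L^{q_2}(t_2)\cap L^q(x_k)$$

contains $y_0$ and misses $F_1\cup F_2$. It is therefore one of the $R_j$. Since $y_0\in Z$, this contradicts (13). $\square$

Mean inequalities of the following kind, with fixed constants and on the whole space, were used by Geraghty-Lin [5] and Lin-Quan [11]. With compact level sets on both sides, the constants may depend on the finite set and may degenerate as it grows.

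COROLLARY. *Let all sets $U^r(y)$ and $L^r(x)$ be closed and compact. Suppose that for every finite $A\subset Y$ there is a $\lambda_A\in(0,1)$ such that any $x_1,x_2\in X$ admit an $x_0\in X$ with*

$$f(x_0,y)\ge\lambda_A\max\{f(x_1,y),f(x_2,y)\}+(1-\lambda_A)\min\{f(x_1,y),f(x_2,y)\}\qquad(y\in A).$$

*Suppose that the same is true of $(y,x)\mapsto-f(x,y)$. Then $(*)$ holds.*

PROOF. Put $z_0=x_2$, and obtain $z_{n+1}$ by applying the hypothesis to $x_1,z_n$. Let $y\in A$ and $d=f(x_1,y)-f(x_2,y)$. By induction, $f(z_n,y)>f(x_1,y)$ if $d<0$, and $f(z_n,y)\ge f(x_1,y)-(1-\lambda_A)^nd$ if $d\ge0$. For large $n$, the point $z_n$ satisfies (1) and (2). Thus (GD) holds, and so does (GU) by symmetry. $\square$

REMARK 1. The hypotheses of Theorem 3 do not become global by compactness. Take $X,Y,f$ from Theorem 1, with the Hausdorff topologies, and let $Z$ be the disjoint union of $X$ and $Y$. Define $F$ on $Z\times Z$ by $F(x,y)=-F(y,x)=f(x,y)+1$ for $x\in X$, $y\in Y$, and $F=0$ elsewhere.

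Then $F$ is usc-lsc, and $F(x,\cdot)>F(y,\cdot)$ for all $x\in X$, $y\in Y$. So $F$ satisfies (GD), and by skew-symmetry also (GU).

If $F(z,\cdot)\ge\min\{F(t_1,\cdot),F(t_2,\cdot)\}$ on all of $Z$, then (8) and (10) force $z=(i,\mathbf1,g)$, so $F(z,\cdot)=F(t_i,\cdot)$. Hence $F$ is neither weakly downward nor compactly locally downward in the sense of [10], and no interval structure makes it quasiconcave. The dual statements hold in the other variable.

REMARK 2. Two elementary examples with $f(x,y)=\langle x,y\rangle$ mark further limits of Theorem 3.

Let $X$ be the closed unit ball of $\ell^2$ with the weak topology, and let $Y$ be the unit sphere. Then (GD) and (GU) hold, because a convex combination of unit vectors can be returned to the sphere by adding a vector orthogonal to $A$. The two sides of $(*)$ are $1$ and $0$. So, unlike in [10, Theorem 1], compactness in one variable is not enough.

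For the same reason, if $X=Y$ is the unit sphere of $\mathbf R^{k+1}$, then (GD) and (GU) hold for all $A$ with at most $k$ points, while $(*)$ fails. So no bound can be placed on the size of $A$.
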